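\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[shortlabels]{enumitem}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newcommand{\bt}{\boldsymbol{\tau}}
\begin{document}

\title{Smart City Defense with Any Number of Agencies: Existence and Structure of Equilibrium Budget Transfers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Smart City Defense Game (SCDG) of Sikeridis and Devetsikiotis, two city agencies may exchange budget before a Terrorist Organization (TO) divides its own budget between their layers. The Subgame Perfect Nash Equilibria (SPNE) of this game are known for all budgets when each layer has arbitrarily many targets. We keep that assumption and allow any number $n$ of agencies. For all budgets and layer values, we prove that there is an SPNE with deterministic transfers in which no agency both gives and receives, and no agency is worse off than without transfers. These transfers maximize an explicit function. The result extends to increasing, concave, continuously differentiable contest functions, and to lossy or restricted transfers, provided that relaying budget is never more efficient than sending it directly. For the original payoffs and lossless, unrestricted transfers, we also characterize all SPNE with deterministic transfers and attack split, and we compute an approximate SPNE in polynomial time. If the TO is in addition sufficiently strong, these equilibria share one budget vector and defend at least $1/n$ of the centrally achievable value. This fraction is best possible.
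\end{abstract}

\section{Introduction}

A Smart City (SC) is protected by many organizations. Emergency services, transport authorities, utilities and the information technology administration each guard their own targets with their own budget. An adversary can observe how well each layer is funded and attack where its resources achieve the most. An agency may therefore gain by giving budget away, because a better funded ally can draw a larger share of the attack \cite{KR}.

Sikeridis and Devetsikiotis \cite{SD} model this situation with two agencies as the Smart City Defense Game (SCDG). Their main result \cite[Theorem~5]{SD} concerns layers with arbitrarily many targets. It shows that a Subgame Perfect Nash Equilibrium (SPNE) exists for all budgets, lists the equilibrium transfers, and shows that neither agency loses from them.

With two agencies there is only one donor, and the analysis reduces to maximizing its payoff in one variable. With three or more, several agencies may wish to give, and each would prefer another to pay. An agency can also push the attack onto a fellow donor by keeping slightly more. Payoffs are discontinuous, so it is not clear that stable transfers exist at all. This paper treats any number of agencies, and its contributions are the following.

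a) We prove that for all budgets and values there is a pure SPNE (deterministic transfers and attack split) that leaves no agency worse off (Theorem~\ref{t:main}). This is our main result. It allows each layer its own increasing, concave, continuously differentiable contest function. It also allows transfer losses and restrictions that satisfy a transitivity condition.

b) For the payoffs and the lossless, unrestricted transfers of \cite{SD}, we characterize all pure SPNE by one explicit one-variable inequality per attacked agency (Theorem~\ref{t:all}). We show that the equilibrium in a) has a threshold form, and we compute an $\epsilon$-SPNE in time polynomial in the input length and $1/\epsilon$ (Theorem~\ref{t:form}).

c) In the setting of b), when the adversary's budget exceeds an explicit bound, we determine the unique pure equilibrium budgets. We show that their worst-case loss against central planning is exactly a factor $n$ (Theorem~\ref{t:strong}).

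\section{Related Work}

Roberson \cite{Rob} solved the Colonel Blotto game with identical battlefields. Kovenock and Roberson \cite{KR} introduced the coalitional version with two allies. They derived the adversary's split and determined when a transfer helps both allies. Gupta et al.\ \cite{Gup} let the allies add battlefields and found the SPNE in several parameter regions. Rietzke and Roberson \cite{RR} studied the lottery contest. Later work considers lossy transfers \cite{SPM}, transfers of contests \cite{SM} and uncertainty \cite{HSM}; see \cite{PM} for a survey. These alliance models, like \cite{SD}, have two allies.

Heyman and Gupta \cite{HG} study three defenders in particular parameter regions. D\'iaz-Garc\'ia, Bullo and Marden \cite{DBM} consider lottery contests on general networks. They construct instances with a mutually beneficial bilateral transfer and propose gradient dynamics for donations, but do not prove that the donation game has an equilibrium. We know of no earlier existence theorem for pure equilibrium transfers that covers all budgets with more than two allies.

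Our proofs borrow several ideas. Obtaining an equilibrium by maximizing one function is the method of potential games \cite{MS}, and the donors face a problem of private provision of a public good \cite{BBV}. Bourl\`es, Bramoull\'e and Perez-Richet \cite{BBP} use a potential for transfers among altruistic agents, and relate transitivity to the absence of intermediaries. Our agencies are selfish, and our function gives only a one-sided bound, at profiles without intermediaries. Letting a limit select the tie-breaking rule is in the spirit of Simon and Zame \cite{SZ}, whose theorem gives mixed equilibria. The algorithm uses knapsack-style rounding \cite{IK}.

\section{Game Model and Problem Formulation}

\subsection{Attack and Defense Scenario}

The city has $n\ge2$ layers. Layer $i$ has value $\phi_i>0$ and is defended by agency $i$, whose initial budget is $c_i>0$. The Terrorist Organization (TO) has budget $\tau>0$. We write $C=\sum_ic_i$ and $\Phi=\sum_i\phi_i$.

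When agency $i$ sends one unit to agency $j$, an amount $\eta_{ij}\in[0,1]$ arrives, as in the two-ally model of \cite{SPM}. The value $\eta_{ij}=0$ means that this transfer is forbidden. The efficiencies are \emph{transitive} if
\begin{equation}\label{e:trans}
\eta_{ik}\ge\eta_{ij}\eta_{jk}\quad\text{for all distinct }i,j,k.
\end{equation}
Examples are a uniform loss rate, efficiencies that decay exponentially with distance, and hierarchies in which an agency may fund any agency below it.

\subsection{The Contest in Each Layer}

Suppose that layer $i$ is defended with $d_i>0$ and attacked with $\tau_i\ge0$. Its \emph{protection} and its \emph{attack ratio} are
\[
x_i=d_i/\phi_i,\qquad q_i=\tau_i/d_i.
\]
The TO obtains $\phi_if_i(q_i)$ and the agency obtains $\phi_i(1-f_i(q_i))$. Throughout, each $f_i:[0,\infty)\to[0,1]$ is \emph{admissible}: it is concave and continuously differentiable, with $f_i(0)=0$ and $f_i'>0$. Each agency therefore seeks to minimize its attack ratio.

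The Colonel Blotto game with arbitrarily many targets gives the admissible function \cite{Rob,SD}
\[
f_B(q)=\begin{cases}q/2,&q\le1,\\1-1/(2q),&q\ge1.\end{cases}
\]
This is also the exact value of the General Lotto game with any number of targets \cite{KR2}. The lottery contest $q/(1+q)$ is admissible as well.

\subsection{The Game with $n$ Agencies}

In the first stage the agencies simultaneously choose transfers $r^{i\to j}\ge0$ along permitted links, with $\sum_jr^{i\to j}<c_i$. A transfer profile $r$ leads to the budgets
\[
d_i(r)=c_i-\sum_{j\ne i}r^{i\to j}+\sum_{j\ne i}\eta_{ji}r^{j\to i}.
\]
It is \emph{direct} if no agency both sends and receives. In the second stage the TO observes $r$ and chooses a split $\bt=(\tau_1,\dots,\tau_n)$ with $\sum_i\tau_i\le\tau$. In the third stage the contests are played. We replace them by their values above, and the TO collects the sum over all layers.

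\begin{definition}
The SCDG is \emph{standard} if all $f_i=f_B$ and all $\eta_{ij}=1$.
\end{definition}

The game solved in \cite{SD} is the standard SCDG with $n=2$. In a standard SCDG, every positive vector $d$ with sum $C$ results from some direct profile.

\begin{definition}
A \emph{pure SPNE} consists of a profile $r$ and a rule that assigns a TO-optimal split to every profile, such that no agency gains by changing its transfers. Its \emph{outcome} is $r$ together with the split assigned to $r$. In an \emph{$\epsilon$-SPNE}, every assigned split is within $\epsilon\Phi$ of the TO's optimum, and no agency $i$ can gain more than $\epsilon\phi_i$.
\end{definition}

\section{Subgame Perfect Nash Equilibria}

\subsection{The Budget Split of the TO}

We use backward induction. The first theorem collects routine facts. For two Blotto layers, its split is that of \cite{KR,SD}.

\begin{theorem}\label{t:TO}
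For every positive $d$ there is a unique \emph{attack level} $L=L(d)\ge\tau/(2\Phi)$ such that a split is optimal if and only if $\sum_i\tau_i=\tau$ and, for all $i$,
\begin{equation}\label{e:kkt}
2f_i'(q_i)\le x_i/L,\quad\text{with equality if }\tau_i>0.
\end{equation}
For $f_i=f_B$ this reads
\begin{equation}\label{e:split}
\begin{cases}\tau_i=\phi_i\sqrt{x_iL},&x_i<L,\\0\le\tau_i\le d_i,&x_i=L,\\\tau_i=0,&x_i>L.\end{cases}
\end{equation}
A profile $r$ with an optimal split $\bt$ is a pure SPNE outcome if and only if, after every deviation of any one agency $i$, some optimal split has $q_i'\ge q_i$.
\end{theorem}

\begin{proof}
The TO solves a concave program whose budget constraint binds, with multiplier $1/(2L)$. All optimal splits share this multiplier, and Eq.~\ref{e:kkt} is the Karush--Kuhn--Tucker (KKT) condition. Concavity gives $qf_i'(q)\le f_i(q)\le1$, so $\tau_i=2\phi_iLq_if_i'(q_i)\le2\phi_iL$. Summing gives the bound on $L$.

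The last condition is necessary because the TO responds optimally after every profile. It is sufficient because a unilateral deviation identifies the deviator, so the TO can answer it with the stated split.
\end{proof}

\subsection{Families of Equilibria in the Standard Game}

An agency is \emph{attacked} if $\tau_i>0$. We write $b=\min_ix_i$ for the lowest protection. In the standard game, $b\le L$.

Fix a profile, an optimal split and an attacked agency $i$. If $i$ withdrew its gifts, its budget and the other protections would be
\[
w=d_i+\sum_jr^{i\to j},\qquad z_j=\frac{d_j-r^{i\to j}}{\phi_j}.
\]
For $g\in[0,c_i)$ put $\Lambda=L(w-g)/d_i$, and let $B\ge\min_{j\ne i}z_j$ solve $\sum_{j\ne i}\phi_j(B-z_j)^+=g$. Define
\begin{multline}\label{e:H}
H_i(g)=q_i(w-g)\\+\sum_{j\ne i:\,z_j<\Lambda}\phi_j\sqrt{\Lambda\min\{\Lambda,\max\{z_j,B\}\}}.
\end{multline}

\begin{theorem}\label{t:all}
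In the standard SCDG, a profile with an optimal split is a pure SPNE outcome if and only if
\[
H_i(g)\le\tau\quad\text{for every attacked $i$ and all }g\in[0,c_i).
\]
In such an outcome, every attacked agency $i$ satisfies the following.
\begin{enumerate}[(a)]
\item If $r^{i\to j}>0$, then $x_j=b$ and $d_i\sqrt{L/b}\ge\tau+\tau_i$. Moreover $\tau_k=d_k$ for all $k\ne i$ with $x_k=L$.
\item If $b<L$ and no $k\ne i$ has $x_k=L$, then $d_i\sqrt{L/b}\le\tau+\tau_i$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{a:all}.\end{proof}

An attacked donor thus funds only the least protected layers. When (b) applies, it stops where $d_i\sqrt{L/b}=\tau+\tau_i$.

This single equation contains the formulas of \cite[Theorem~5]{SD}. Let $n=2$ with donor 1. If $x_1<L$, the equation gives $d_1-d_2=C\sqrt{\phi_1/\Phi}$, which is case (i) there. If $x_1=L>b$, it gives $d_2/d_1=\phi_2C^2/(4\phi_1\tau^2)$, which is case (ii). For an attacked donor with $b=L$, part (a) gives $\tau_2=d_2$ and $\tau\le C/2$, as in case (iii). The transfers of case (iv) come from a donor that is not attacked.

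We next consider a strong TO. Put $S=\sum_i\sqrt{\phi_id_i}$ and
\[
\chi_i(b,\omega)=\bigg(\frac{\sqrt b}{2}+\sqrt{\frac b4+\frac{\omega}{\phi_i}}\bigg)^2.
\]

\begin{theorem}\label{t:strong}
In the standard SCDG, exactly one positive vector $d^\circ$ with sum $C$ satisfies
\begin{equation}\label{e:strong}
x_i=\max\Big\{b,\min\Big\{\frac{c_i}{\phi_i},\chi_i(b,S\sqrt b)\Big\}\Big\}\quad\text{for all }i.
\end{equation}
\begin{enumerate}[(i)]
\item A pure SPNE with $\tau_i>d_i$ for all $i$ exists if and only if $\tau>S^\circ\max_i\sqrt{x_i^\circ}$. The outcomes of this kind are then exactly the direct profiles that lead to $d^\circ$, with $\tau_i=\tau\sqrt{\phi_id_i^\circ}/S^\circ$.
\item If $\tau>\frac C2\big(1+\sqrt{\Phi/\min_i\phi_i}\big)$, these outcomes exist and there are no other pure SPNE outcomes.
\item In the outcomes of (i), the agencies' total payoff is at least $1/n$ of its maximum over all redistributions of $C$ against an optimal TO. For every $n$, this constant is best possible, even under the condition of (ii).
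\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{a:strong}.\end{proof}

The agencies fall into three groups. The least protected are raised to a common floor, those above their cap $\chi_i$ give away the excess, and the rest keep their budgets.

\subsection{Equilibria for All Budgets}

For a weaker TO, a transfer can change the set of attacked layers, and first-order conditions do not account for this. We handle all budgets at once through the function
\begin{equation}\label{e:P}
P(d)=\frac1{L(d)}\prod_{i=1}^n\min\Big\{1,\frac{d_i}{c_i}\Big\}.
\end{equation}

\begin{theorem}\label{t:main}
Consider the SCDG with any number of agencies, any positive budgets and values, admissible contest functions and transitive efficiencies. Let $\bt^0$ be any optimal split in the absence of transfers. Then there is a pure SPNE such that:
\begin{enumerate}[(i)]
\item its transfer profile $r^*$ is direct;
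\item $r^*$ maximizes $P(d(r))$ over all profiles $r$;
\item every agency obtains at least its payoff under no transfers and the split $\bt^0$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{a:main}.\end{proof}

By Eq.~\ref{e:kkt}, agency $i$ wants $x_i/L$ to be large. A low attack level is therefore a public good, and $P$ weighs it against the fractions of their budgets that the donors keep. The gains of receivers are left out of $P$, since donors do not value them.

\begin{theorem}\label{t:form}
Consider the standard SCDG.
\begin{enumerate}[(a)]
\item For every equilibrium as in Theorem~\ref{t:main} there is $\omega\in(0,\infty]$ such that
\[
\begin{aligned}
x_i&=\max\Big\{b,\min\Big\{\frac{c_i}{\phi_i},L,\chi_i(b,\omega)\Big\}\Big\}&&\text{if }x_i\le L,\\
d_i&=\min\{c_i,\omega\}&&\text{if }x_i>L.
\end{aligned}
\]
\item For rational data and $\epsilon\in(0,1)$, the transfers of an $\epsilon$-SPNE can be computed in time polynomial in the input length and $1/\epsilon$.
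\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{a:form}.\end{proof}

Part (a) describes the budgets by three numbers $b,L,\omega$ and the set $\{i:x_i\le L\}$. In contrast to the two-agency case, we obtain these by maximizing $P$ and have no closed form for them in general.

\section{Numerical Examples and Discussion}

\subsection{Two Donors}

Take the standard SCDG with $\phi=(1,1,4)$ and $c=(17,17,2)$. Eq.~\ref{e:strong} holds at $d^\circ=(16,16,4)$, with $b=1$ and $S=12$. These are equilibrium budgets for all $\tau>48$, and the only pure ones for $\tau>18(1+\sqrt6)\approx62.1$.

At $\tau=72$ each agency obtains $1/3$. Without transfers the payoffs are about $0.317$, $0.317$ and $0.218$. Central planning would give a total of $3/2$.

\subsection{Comparison with Two Agencies}

For $n=2$, no SPNE of the standard game harms an agency \cite{SD}. This is false for $n=3$, so the choice of equilibrium in Theorem~\ref{t:main} matters. Let $\phi=(1,1,1)$, $c=(30,4,1)$ and $\tau=4$. Without transfers $\bt=(0,2,2)$, and agency 3 obtains $1/4$.

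After the single transfer $r^{1\to2}=13$, we have $d=(17,17,1)$, $L=16$ and $\bt=(0,0,4)$. Since $H_3(g)=4(1-g)$, this is an SPNE outcome. In it, agency 3 obtains only $1/8$.

\subsection{The Role of Transitivity}

Eq.~\ref{e:trans} cannot simply be dropped from Theorem~\ref{t:main}. Let $\eta_{12}=\eta_{23}=1$ and forbid all other transfers. Take $f_i=f_B$, $\phi=(1,1,1)$, $\tau=10$ and $c=(1,\delta,\delta)$ with $\delta$ small. By Eq.~\ref{e:CS} below, agency $i$ obtains $S\sqrt{d_i}/(2\tau)$ at every profile.

Agencies 1 and 2 can always send slightly more. Differentiating their payoffs shows that a pure SPNE requires
\[
d_i\le(S+\sqrt{d_i})\sqrt{d_{i+1}},\qquad i=1,2.
\]
Since $d_3<2\delta$, this forces $d_2\to0$ and then $d_1\to0$ as $\delta\to0$. But $\sum_id_i>1$, so no pure SPNE exists for small $\delta$. This example relies on the rule of \cite{SD} that an agency sends strictly less than its initial budget.

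\section{Conclusion}

Stable transfers that harm no agency exist in the SCDG for any number of agencies and all budgets, under admissible contests and transitive efficiencies. For the standard game we characterized all pure equilibria, gave an approximation scheme, and found the exact worst-case cost of decentralization against a strong adversary. We leave open the exact computation of an equilibrium in polynomial time. We also leave open Blotto layers with finitely many targets, whose contest functions are not concave.

\appendices

\section{Proof of Theorem~\ref{t:all}}\label{a:all}

An agency that is not attacked has its largest possible payoff, so fix an attacked agency $i$. By Eq.~\ref{e:split}, any optimal split at any budgets satisfies
\begin{equation}\label{e:level}
L\le\max\{1,q_i\}^2x_i,\quad\text{with equality if }\tau_i>0.
\end{equation}
Consider a deviation of $i$ with total gift $g$, budgets $d'$ and attack level $L'$. Then $d_i'=w-g$ and $\Lambda=\max\{1,q_i\}^2x_i'$. Put
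\[
G=q_id_i'+\sum_{j\ne i:\,x_j'<\Lambda}\phi_j\sqrt{x_j'\Lambda}.
\]

\textit{Step 1: some optimal split has $q_i'\ge q_i$ if and only if $G\le\tau$.} If $q_i'\ge q_i$, then $L'\ge\Lambda$ by Eq.~\ref{e:level}. Each layer appearing in $G$ then receives at least its term, so $G\le\tau$.

Conversely, take an optimal split with the largest $\tau_i'$, and suppose that $q_i'<q_i$. Then $L'\le\Lambda$. Assume that some $j\ne i$ with $x_j'\ge\Lambda$ is attacked. Then $x_j'=L'=\Lambda$, and Eq.~\ref{e:level} forces $q_i\le1$. Hence $x_i'=L'$ and $\tau_i'<d_i'$. The TO can now shift budget from $j$ to $i$ without loss, contrary to the choice of the split.

So only layers appearing in $G$ are attacked. Each receives at most its term, and $i$ receives strictly less. Thus $\tau<G$.

\textit{Step 2: maximizing $G$.} Let $J=\{j\ne i:z_j<\Lambda\}$. Then
\[
G\le q_i(w-g)+\sum_{j\in J}\phi_j\sqrt{\Lambda\min\{\Lambda,x_j'\}}.
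\]
Suppose that $B<\Lambda$. The right side is concave in the gifts. The gifts $\phi_j(B-z_j)^+$ give equal marginal returns on the receivers and no larger returns elsewhere, so they maximize it. Hence $G\le H_i(g)$, with equality for these gifts.

If $B\ge\Lambda$, then $G\le H_i(g)$ term by term. Let $i$ raise each $j\in J$ to $\max\{z_j,\Lambda-\delta\}$. This costs at most $g$, so this deviation has
\[
G\ge q_i(w-g)+\sum_{j\in J}\phi_j\sqrt{\Lambda(\Lambda-\delta)},
\]
and the right side tends to $H_i(g)$ as $\delta\to0$.

Thus $\sup G=\sup_gH_i(g)$. Step 1 and Theorem~\ref{t:TO} now give the equivalence.

\textit{Step 3: properties (a) and (b).} Let $A=\{k\ne i:x_k\le L\}$ and
\begin{equation}\label{e:Gamma}
\Gamma(d')=q_id_i'+\sum_{k\in A}\sqrt{\phi_kd_k'Ld_i'/d_i}.
\end{equation}
If $x_k'<\Lambda$ for all $k\in A$, then $\Gamma(d')\le G\le\tau$. Also,
\[
\Gamma(d)=\tau+\sum_{k\ne i:\,x_k=L}(d_k-\tau_k).
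\]
When $\Gamma(d)=\tau$, the partial derivatives at $d$ are
\begin{equation}\label{e:der}
\partial_i\Gamma=\frac{\tau+\tau_i}{2d_i},\qquad\partial_k\Gamma=\frac12\sqrt{\frac L{x_k}}\quad(k\in A),
\end{equation}
and all others vanish.

Let $r^{i\to j}>0$. Withholding a small $\delta$ from $j$ makes $\Lambda>L$, so $\Gamma(d')\le\tau$. Letting $\delta\to0$ gives $\Gamma(d)=\tau$, which is the last claim of (a). It also gives $\partial_i\Gamma\le\partial_j\Gamma$. Hence $j\in A$ and $d_i\sqrt{L/x_j}\ge\tau+\tau_i$.

Suppose that $x_k<x_j$ for some $k\ne i$. Let $i$ redirect $\delta$ from $j$ to $k$ and withhold a further $\delta^2$ from $j$. For small $\delta$, all protections in $A$ are below $\Lambda$ and $\Gamma(d')>\tau$, a contradiction. If $x_i<x_j$, then $\tau_i=d_i\sqrt{L/x_i}>\tau+\tau_i$, which is impossible. So $x_j=b$, and (a) follows.

In (b), if $x_i=b$ then $d_i\sqrt{L/b}=\tau_i$ and we are done. Otherwise let $i$ give a further small amount to some $j$ with $x_j=b$. All protections in $A$ remain below $\Lambda$, and $\Gamma(d)=\tau$. Hence $\partial_j\Gamma\le\partial_i\Gamma$, which is (b). \qed

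\section{Proof of Theorem~\ref{t:strong}}\label{a:strong}

For $x>0$, the definition of $\chi_i$ gives
\begin{equation}\label{e:chi}
x\le\chi_i(b,\omega)\iff\phi_i(x-\sqrt{bx})\le\omega,
\end{equation}
and likewise for equality. Here take $\omega=S\sqrt b$. Since $\chi_i>b$, Eq.~\ref{e:strong} is equivalent to
\begin{equation}\label{e:cond}
\begin{gathered}
x_i\le\chi_i\ \text{ for all }i,\\
x_i=\chi_i\ \text{ if }d_i<c_i,\qquad x_i=b\ \text{ if }d_i>c_i.
\end{gathered}
\end{equation}

\textit{Step 1: the vector $d^\circ$.} On the positive vectors with sum $C$, the function
\[
\sum_i\log\min\{d_i,c_i\}+2\log S
\]
is strictly concave and tends to $-\infty$ at the boundary. It therefore has a unique maximizer. The supergradients of its $i$th term form the set
\begin{equation}\label{e:super}
I_i=\begin{cases}\{1/d_i\},&d_i<c_i,\\ [0,1/c_i],&d_i=c_i,\\\{0\},&d_i>c_i.\end{cases}
\end{equation}
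So $d$ is the maximizer if and only if, for some $\mu$, we have $s_i:=\mu-1/(S\sqrt{x_i})\in I_i$ for all $i$.

If some $d_j>c_j$, then $s_j=0\le s_i$ for all $i$ forces $x_j=b$ and $\mu=1/\omega$. Otherwise $d=c$, and any valid $\mu$ can be lowered to $1/\omega$. For $\mu=1/\omega$ we have $s_id_i=\phi_i(x_i-\sqrt{bx_i})/\omega$, so the optimality condition is exactly Eq.~\ref{e:cond}. This proves that $d^\circ$ exists and is unique.

\textit{Step 2: part (i).} By Eq.~\ref{e:split}, $\tau_i>d_i$ for all $i$ means that all $x_i<L$. This happens exactly when $\tau>S\max_i\sqrt{x_i}$. In that case $\sqrt L=\tau/S$ and $\tau_i=\tau\sqrt{\phi_id_i}/S$. Substitution turns $d_i\sqrt{L/b}\le\tau+\tau_i$ into $x_i\le\chi_i$, and likewise for equality.

In an SPNE of this kind, Theorem~\ref{t:all} thus gives $x_i\le\chi_i$ for everyone, $x_i=\chi_i>b$ for senders, and $x_i=b$ for receivers. The profile is therefore direct, Eq.~\ref{e:cond} holds, and $d=d^\circ$.

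Conversely, let a direct profile lead to $d^\circ$, and let $\tau>S^\circ\max_i\sqrt{x_i^\circ}$. Fix $i$. The set $A$ in Eq.~\ref{e:Gamma} contains all other agencies, so $G\le\Gamma(d')$ for every deviation. By Eqs.~\ref{e:der} and \ref{e:cond}, $\partial_j\Gamma\le\partial_i\Gamma$ for all $j$, with equality if $r^{i\to j}>0$. Since $\Gamma$ is concave, $\Gamma(d')\le\Gamma(d)=\tau$. Step 1 of Appendix~\ref{a:all} shows that this is an SPNE outcome.

\textit{Step 3: part (ii).} For any $d$, write $d_i=\frac C2(1+\cos\alpha)$ with $\alpha\in(0,\pi)$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{e:CS}
\begin{aligned}
S\sqrt{x_i}&\le d_i+\sqrt{(\Phi/\phi_i-1)d_i(C-d_i)}\\
&=\tfrac C2\big(1+\cos\alpha+\sqrt{\Phi/\phi_i-1}\,\sin\alpha\big)\\
&\le\tfrac C2\big(1+\sqrt{\Phi/\phi_i}\big).
\end{aligned}
\end{equation}
Under the condition of (ii), every profile therefore has $\tau_i>d_i$ for all $i$, and (i) applies.

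\textit{Step 4: part (iii).} The equilibrium total is $\sum_i\phi_id_i/(2\tau_i)=S^2/(2\tau)$. Since $1-f_B(q)\le1/(2q)$ for all $q>0$, the split $\tau_i=\tau\phi_i/\Phi$ holds any redistribution to at most $\Phi C/(2\tau)$. For $\tau\ge C$, the budgets $d_i=C\phi_i/\Phi$ attain this value.

Sum the inequalities $d_i-\sqrt{b\phi_id_i}\le\omega$, noting that the left side is zero for an agency with $x_i=b$. This gives $C-\omega\le(n-1)\omega$. Since $S\ge\Phi\sqrt b$, we obtain $C\le nS\sqrt b\le nS^2/\Phi$, which is the claimed bound.

For sharpness let $\rho\ge n+1$. Take $\phi_i=1$ for $i<n$ and $\phi_n=\rho^2-n\rho$. Take $c_n=1$ and $c_i=\rho^2+(\phi_n-1)/(n-1)$ for $i<n$. Then $x=(\rho^2,\dots,\rho^2,1)$ satisfies Eq.~\ref{e:cond}, with $S=\rho^2-\rho$ and $C=nS$. For all sufficiently large $\tau$, the ratio of the two totals is
\[
\frac{S^2}{\Phi C}=\frac{\rho}{n(\rho-n+1)},
\]
which tends to $1/n$ as $\rho\to\infty$. \qed

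\section{Proof of Theorem~\ref{t:main}}\label{a:main}

We first solve a game with strictly concave contests, in which the TO has no ties. We then pass to the limit.

\textit{Step 1: the perturbation.} Let $q_i^0=\tau_i^0/c_i$ and
\[
\psi_i(q)=\alpha\,\frac{c_i}{\phi_i}\,e^{q_i^0}(1-e^{-q}),
\]
where $\alpha>0$ is so small that all $\psi_i\le1$. For $t\in[0,1]$ put $f_i^t=(1-t)f_i+t\psi_i$. These functions are admissible, and strictly concave for $t>0$. Let $L^t$ and $P^t$ be the corresponding versions of $L$ and $P$.

Since $\psi_i'(q_i^0)=\alpha c_i/\phi_i$, the split $\bt^0$ is optimal at $d=c$ for $t=1$. It is optimal for $t=0$ by assumption, and hence for every $t$.

If $(t,d)$ converges to a point with positive budgets, every limit point of the optimal splits is optimal there, because the TO's payoff is continuous. Also $1/(2L^t)=\max_i(f_i^t)'(q_i)/x_i$ at any optimal split. Hence $L^t(d)$ and $P^t(d)$ are jointly continuous in $(t,d)$.

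In Steps 2--5 fix $t>0$. By Eq.~\ref{e:kkt}, the optimal split is then unique and has the form $q_i=h_i(x_i/L^t)$. Here $h_i$ is nonincreasing, and strictly decreasing where it is positive.

\textit{Step 2: if $d\le d'\le\lambda d$ coordinatewise, then $L^t(d')\le\lambda L^t(d)$.} Otherwise $x_i'/L^t(d')<x_i/L^t(d)$ for all $i$. Then $q_i'\ge q_i$, strictly where $q_i>0$. This gives $\sum_id_i'q_i'>\sum_id_iq_i=\tau$, a contradiction.

\textit{Step 3: intermediaries can be removed without lowering $P^t$.} Let $d=d(r)$ for some profile $r$. Among all nonnegative arrays $r'$ on permitted links with $d(r')\ge d$, choose one with the smallest sum of entries. It exists because this set is closed and contains $r$.

Suppose that under $r'$ some $j$ receives from $i$ and sends to $k$. For small $\delta$, reduce $r'^{\,i\to j}$ by $\delta$ and $r'^{\,j\to k}$ by $\eta_{ij}\delta$. If $k\ne i$, also add $\eta_{ij}\eta_{jk}\delta/\eta_{ik}$ to $r'^{\,i\to k}$. By Eq.~\ref{e:trans}, this link is permitted and the added amount is at most $\delta$. In both cases no budget falls and the sum of entries falls, contradicting minimality. So no agency both sends and receives under $r'$.

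Let $d'=d(r')$. A receiver has $d_i'=d_i$, since otherwise its inflow could be reduced. Any other agency has $0<d_i\le d_i'\le c_i$ and sends $c_i-d_i'<c_i$. Thus $r'$ is a feasible direct profile.

Put $\lambda=\max_id_i'/d_i$. From $d$ to $d'$, the product in Eq.~\ref{e:P} grows by the factor $\prod_id_i'/d_i\ge\lambda$. By Step 2, $P^t(d')\ge P^t(d)$.

\textit{Step 4: a direct maximizer exists.} If $P^t(d)\ge P^t(c)=1/L^t(c)$, then for every $i$,
\begin{equation}\label{e:IR}
\frac{d_i}{c_i}\ge\frac{L^t(d)}{L^t(c)}\ge\delta_0:=\frac{\tau}{2\Phi\max_{u\in[0,1]}L^u(c)}.
\end{equation}
Let $\mathcal R$ be the set of direct profiles in which each $i$ sends at most $(1-\delta_0)c_i$. It is compact, contains the zero profile, and does not depend on $t$. By Step 3 and Eq.~\ref{e:IR}, a maximizer $r^t$ of $P^t$ over $\mathcal R$ maximizes $P^t$ over all profiles.

Let $q_i^t$ be the attack ratios at $r^t$. The first inequality in Eq.~\ref{e:IR} says that $x_i/L^t$ is at least its value without transfers. Hence $q_i^t\le q_i^0$.

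\textit{Step 5: the deviation inequality.} Let $d$ result from a direct profile, and $d'$ from a deviation of agency $i$. We claim that
\begin{equation}\label{e:key}
\frac{x_i'/L^t(d')}{x_i/L^t(d)}\le\frac{P^t(d')}{P^t(d)}.
\end{equation}
Consider $j\ne i$. If $j$ received nothing before the deviation, then $d_j'\ge d_j$. If $j$ received something, then it sends nothing, so $d_j'\ge c_j$. In both cases its factor in Eq.~\ref{e:P} does not fall.

If $i$ receives nothing, then $d_i,d_i'\le c_i$, and its factor is multiplied by exactly $d_i'/d_i$. If $i$ receives something, then it sent nothing before, so $d_i'\le d_i$. Since $\min\{1,y/c_i\}/y$ is nonincreasing in $y$, its factor is multiplied by at least $d_i'/d_i$. This proves Eq.~\ref{e:key}. The argument uses no property of $L^t$ other than positivity.

At $r^t$ the right side of Eq.~\ref{e:key} is at most $1$. Since $h_i$ is nonincreasing, every deviation of $i$ leads to an attack ratio of at least $q_i^t$.

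\textit{Step 6: the limit.} Choose a sequence $t\to0$ along which $r^t\to r^*\in\mathcal R$ and the optimal splits converge to some $\bt^*$. By Step 1, $\bt^*$ is optimal at $d(r^*)$ in the original game. For each fixed $r$, the inequality $P^t(d(r^t))\ge P^t(d(r))$ passes to the limit, and so does $q_i^t\le q_i^0$. This gives (i)--(iii).

Finally, fix an agency $i$ and any alternative vector of gifts for $i$. Substitute this vector into $r^t$. By Step 5, the optimal split of the perturbed game gives $i$ a ratio of at least $q_i^t$. Along a subsequence, these splits converge to a split that is optimal in the original game after the same deviation from $r^*$. It gives $i$ a ratio of at least $q_i^*$. By Theorem~\ref{t:TO}, $(r^*,\bt^*)$ is a pure SPNE outcome. \qed

\section{Proof of Theorem~\ref{t:form}}\label{a:form}

\subsection{The Threshold Form}

If there are no transfers, take $\omega=\infty$. Assume that there is a transfer, and let $K=\{k:x_k\le L\}$. By Eq.~\ref{e:split}, $L(d')\le L$ whenever some set $K'$ satisfies
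\begin{equation}\label{e:absorb}
x_k'\le L\ \ (k\in K'),\qquad\sum_{k\in K'}\phi_k\sqrt{x_k'L}\ge\tau.
\end{equation}
This condition holds for $d'=d$ and $K'=K$.

\textit{Step 1: every receiver has protection $b$.} Let $r^{i\to j}>0$. If $i$ is attacked, use Theorem~\ref{t:all}(a). Otherwise $x_i\ge L$, and Eq.~\ref{e:absorb} holds at $d$ for $K'=K\setminus\{i\}$.

Suppose that $x_j>b$. If $x_j>L$, let $i$ withhold $\delta$ from $j$. If $x_j\le L$, let $i$ redirect $\delta$ from $j$ to an agency with protection $b$, and withhold a further $\delta^2$ from $j$. For small $\delta$, either change preserves Eq.~\ref{e:absorb} and increases the product in Eq.~\ref{e:P}. This contradicts the maximality of $P$.

\textit{Step 2: the case $b=L$.} The formula for $i\in K$ holds for any $\omega$. No agency outside $K$ receives. If $i,j\notin K$, $i$ is a sender and $d_j>d_i$, then moving a little budget from $j$ to $i$ increases $P$. So every sender outside $K$ holds the largest budget outside $K$. Take this budget as $\omega$, or $\omega=\infty$ if there is no such sender.

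\textit{Step 3: the case $b<L$.} The vector $d$ maximizes the concave function $\sum_i\log\min\{d_i',c_i\}$ subject to $\sum_id_i'=C$ and Eq.~\ref{e:absorb} with $K'=K$.

Every sender has $x_i>b$. Indeed, $x_i=b$ would give $\tau_i=d_i\sqrt{L/b}$, contrary to Theorem~\ref{t:all}(a). Moving a little more budget from a sender to a receiver thus makes the only nonlinear constraint strict and keeps the linear ones. Slater's condition holds, so the KKT conditions give
\[
s_i+\nu\,\mathbf 1_{i\in K}/\sqrt{x_i}=\mu+\pi_i.
\]
Here $s_i\in I_i$ as in Eq.~\ref{e:super}, $\nu,\pi_i\ge0$, and $\pi_i=0$ unless $x_i=L$. Applying this to a receiver gives $\mu=\nu/\sqrt b\ge0$. Put $\omega=1/\mu\in(0,\infty]$.

For $i\notin K$ we have $d_i\le c_i$ and $s_i=\mu$, so $d_i=\min\{c_i,\omega\}$. For $i\in K$,
\[
1/d_i\ge s_i\ge\mu\big(1-\sqrt{b/x_i}\big),
\]
with equality throughout for a sender with $x_i<L$. By Eq.~\ref{e:chi}, $x_i\le\min\{L,\chi_i\}$, with equality for senders. Receivers have $x_i=b$, and all other agencies have $x_i=c_i/\phi_i$. This proves (a).

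\subsection{The Algorithm}

\textit{Step 1: a continuous rule for the TO.} Let $m=\lceil1/\epsilon\rceil+1$ and
\[
h(v)=\min\{v^{-1/2},v^{-m}\},\qquad D(d,L)=\sum_id_ih(x_i/L).
\]
Let $\tilde L(d)$ be the unique solution of $D(d,L)=\tau$, and let the TO play $q_i=h(x_i/\tilde L)$. This split satisfies Eq.~\ref{e:kkt} with equality for the concave function $\tilde f$ given by $\tilde f(0)=0$ and $2\tilde f'(q)=\min\{q^{-1/m},q^{-2}\}$. It therefore maximizes $\sum_i\phi_i\tilde f(q_i)$. Since $0\le\tilde f-f_B\le1/(2m-2)$, the TO loses at most $\epsilon\Phi$ after any profile.

Define $\tilde P$ by Eq.~\ref{e:P} with $\tilde L$ in place of $L$. Suppose that a direct profile satisfies
\begin{equation}\label{e:goal}
\tilde P(d)\ge e^{-\epsilon/m}\sup\tilde P.
\end{equation}
By Eq.~\ref{e:key}, a deviation multiplies $x_i/\tilde L$ by at most $e^{\epsilon/m}$, and hence multiplies $q_i$ by at least $e^{-\epsilon}$. Since $qf_B'(q)\le1/2$, agency $i$ gains at most $\epsilon\phi_i/2$. It remains to find a positive $d$ with sum $C$ that satisfies Eq.~\ref{e:goal}.

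\textit{Step 2: a grid.} Since $vh(v)\le1$, we always have $\tilde L\ge\tau/\Phi$. Also $\tilde L(c)\le L_0:=\max\{\max_ic_i/\phi_i,\ \tau^2/(\phi_1c_1)\}$. So $\tilde P(d)\ge\tilde P(c)$ implies
\[
\tau/\Phi\le\tilde L(d)\le L_0,\qquad c_i\tau/(\Phi L_0)\le d_i\le C.
\]
In particular, $\tilde P$ has a maximizer. Cover these intervals by powers of $1+\gamma$, where $\gamma=a/(m^2(n+m))$ and $a>0$ is a small absolute rational constant. Each grid has polynomial size.

The logarithm of each term of $D$ is $m$-Lipschitz in $\log d_i$ and in $\log L$. Round a maximizer and its level to the grid. This gives $|\sum_id_i/C-1|\le\gamma$ and $|D/\tau-1|\le3m\gamma$. The rounded pair therefore satisfies
\begin{equation}\label{e:dp}
\begin{aligned}
\bigg|\sum_i\Big\lfloor\frac{nd_i}{\gamma C}\Big\rfloor-\frac n\gamma\bigg|&\le2n,\\
\bigg|\sum_i\Big\lfloor\frac{nd_ih(x_i/L)}{\gamma\tau}\Big\rfloor-\frac n\gamma\bigg|&\le4mn.
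\end{aligned}
\end{equation}

\textit{Step 3: dynamic programming.} For each grid value $L$, maximize $L^{-1}\prod_i\min\{1,d_i/c_i\}$ over the grid vectors that satisfy Eq.~\ref{e:dp}. To do so, process the agencies in order and store the best partial product for each pair of partial sums. Each sum has $O(n/\gamma)$ relevant values. The floors involve only rationals of polynomial length and their square roots, so the whole computation takes polynomial time.

The best pair $(d,L)$ has value at least $e^{-O(n\gamma)}\max\tilde P$. By Eq.~\ref{e:dp}, it has $\sum_id_i=Ce^{O(\gamma)}$ and $D(d,L)=\tau e^{O(m\gamma)}$. Rescale $d$ to have sum $C$. This changes the product by a factor $e^{O(n\gamma)}$ and $D$ by a factor $e^{O(m\gamma)}$.

Since $D(d,\lambda L)\ge\sqrt\lambda\,D(d,L)$ for $\lambda\ge1$, the rescaled vector has $\tilde L(d)\le e^{O(m\gamma)}L$. Hence $\tilde P(d)\ge e^{-O((n+m)\gamma)}\max\tilde P$. All implied constants are absolute and $(n+m)\gamma\le a\epsilon/m$, so Eq.~\ref{e:goal} holds for small enough $a$. Any direct profile that leads to $d$ is the required output. \qed

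\end{document}
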